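# REMOVABLE SETS FOR WEAK SHARP MINIMA OF SMOOTH SEMI-INFINITE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Yang characterized local weak sharp minima of smooth semi-infinite programs by a uniform normal cone inclusion. They also showed that at one exceptional point the inclusion can be replaced by the Abadie condition. We determine how far the exceptional set can be enlarged in $R^m$, $m\ge2$. Assume that near the reference point the solution set is Clarke regular and the Abadie condition holds; both properties are necessary for weak sharpness. For $C^r$ problems with finitely many constraints, a set can always be exempted from the inclusion if and only if it contains no $C^r$ arc. For compact index sets, it can always be exempted without changing the sharpness constant if and only if it contains no lower-$C^1$ arc ($r=1$) or no lower-$C^2$ arc ($r\ge2$). Thus some sets of full measure can be exempted, while a segment cannot. For $C^1$ problems without Clarke regularity, only sets with no accumulation point can always be exempted. We give applications to calmness.

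**Key words.** semi-infinite optimization, weak sharp minima, calmness, removable set, Clarke regularity, normal cone

**AMS subject classifications.** 90C34, 90C31, 49J52, 49J53

## 1. Introduction

Weak sharp minima [3] describe linear growth of an objective away from its set of minimizers. For a constraint system, the corresponding property is a local error bound, or calmness. Normal cone criteria for these properties require an estimate, with a single constant, at all solutions near the reference point. This paper asks which of those solutions have to be examined.

Let $X=R^m$ with $m\ge2$, let $\mathbb B$ be its closed Euclidean unit ball, and let $Y$ be a nonempty compact space. Consider

$$\text{(SIP)}\qquad \min f(x)\quad\text{subject to }\phi(x,y)\le0\text{ for all }y\in Y.$$

The problem is *of class $C^r$*, $1\le r\le\infty$, if $f$ is $C^r$ and if $\phi$ and its derivatives in $x$ up to order $r$ are continuous on $X\times Y$. All problems below are at least of class $C^1$, and each comes with a reference point $\bar x$ in its feasible set $Z$. Put

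$$S:=\{x\in Z: f(x)=f(\bar x)\},\qquad \psi(x):=f(x)-f(\bar x)+\max_{y\in Y}[\phi(x,y)]_+ .$$

For $u\in S$, put $I_0(u):=\{y:\phi(u,y)=0\}$ and

$$D(u):=f'(u)+\operatorname{co}\big(\{0\}\cup\{\phi'_x(u,y):y\in I_0(u)\}\big).$$

The directional derivative of $\psi$ at $u$ is $\psi'(u;h)=\max_{p\in D(u)}\langle p,h\rangle$. Writing $\hat N$ for the Fréchet normal cone, and with $\sup\emptyset:=0$, define

$$\begin{aligned}
\sigma(\bar x)&:=\sup\{\eta>0:\ \eta\, d(x,S)\le\psi(x)\text{ for all }x\text{ near }\bar x\},\\
\beta(u)&:=\sup\{\eta>0:\ \hat N(S,u)\cap\eta\mathbb B\subset D(u)\},\\
\mu(\bar x)&:=\sup\{\eta>0:\ \psi'(\bar x;v)\ge\eta\|v\|\text{ for all }v\in\hat N(S,\bar x)\}.
\end{aligned}$$

The point $\bar x$ is a *local weak sharp minimum* if $\sigma(\bar x)>0$.

Zheng and Yang [16, Theorem 3.1] proved that this happens exactly when $\beta$ is bounded away from zero on $S$ near $\bar x$. Following an idea of Henrion and Outrata [9], they then showed [16, Proposition 3.1] that $\bar x$ itself can be left out of this test. It is enough that the *Abadie condition*

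$$T(S,u)=\{h:\psi'(u;h)\le0\}\tag{1.1}$$

hold at $u=\bar x$, where $T$ is the contingent cone. The role of this condition is to ensure $\mu(\bar x)>0$.

To leave out an arbitrary set $E\subset X$, define

$$\beta_E(\bar x):=\liminf_{u\to\bar x,\ u\in S\setminus(E\cup\{\bar x\})}\beta(u),$$

with value $+\infty$ if there are no such $u$ near $\bar x$. Consider the formula

$$\sigma(\bar x)=\min\{\mu(\bar x),\beta_E(\bar x)\}.\tag{1.2}$$

For $E=\emptyset$ this is the quantitative form of [16, Proposition 3.1]; see Lemma 2.2. We call $E$ *exactly removable* for a class of problems if (1.2) holds throughout the class. We call it *removable* if, throughout the class, positivity of the right-hand side implies $\sigma(\bar x)>0$. No closedness or measurability of $E$ is assumed.

A problem is *regular* if $S$ is Clarke regular at all of its points near $\bar x$. It is *qualified* if, in addition, (1.1) holds at these points. Neither condition involves a uniform constant. By [16, Lemma 3.2 and Theorem 3.2],

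$$\sigma(\bar x)>0\quad\Longrightarrow\quad\text{the problem is qualified.}\tag{1.3}$$

Our main results, Theorems 4.2–4.4, are the following equivalences. The types of arcs are defined in section 2.

| Class of problems | Property of $E$ | Holds if and only if $E$ contains no |
|---|---|---|
| qualified, $C^r$, $Y$ finite | removable; exactly removable | $C^r$ arc |
| qualified, $C^1$, $Y$ compact | exactly removable | lower-$C^1$ arc |
| qualified, $C^r$ with $r\ge2$, $Y$ compact | exactly removable | lower-$C^2$ arc |
| $C^1$, with (1.1) near $\bar x$ | removable; exactly removable | bounded infinite subset |

When $m=2$, the two middle rows also characterize removability. For $m\ge3$ we claim them only for exact removability. We also prove that a set containing no Lipschitz arc is exactly removable for all regular problems. For such problems it therefore suffices to evaluate $\beta$ at points having a rational coordinate. Finite and semi-infinite problems behave differently: there is a convex plane curve that is removable for all qualified finite $C^1$ problems, but not for qualified linear semi-infinite ones.

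The criteria of [9, 16] have since been extended to subsmooth families [15], and similar criteria hold for composite-convex inequalities [13]. Exact moduli have been expressed through subgradients at infeasible points in [6] and, for lower-$C^1$ functions, in [10]; see [4] for recent formulas for finite convex systems. Convexity allows some reductions. For finitely many differentiable convex inequalities, the Abadie condition near $\bar x$ already gives an error bound [11]. For global error bounds of convex systems, it suffices to test a recession core of the solution set [14]. These results do not determine which subsets of $X$ can be left untested.

Section 2 collects basic estimates. Section 3 proves a structure theorem for the normals of a Clarke regular set. Section 4 contains the characterizations and the examples that make them sharp, and section 5 treats calmness.

## 2. Preliminaries

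For a closed set $A\subset X$ and $u\in A$, the cone $\hat N(A,u)$ is the polar of $T(A,u)$. The limiting normal cone $N(A,\cdot)$ has closed graph, and $A$ is *Clarke regular* at $u$ if $N(A,u)=\hat N(A,u)$. We use two standard facts. If a convex function $g:X\to R$ has a local minimum on $A$ at $u$, then [12, Theorem 8.15]

$$0\in\partial g(u)+N(A,u).\tag{2.1}$$

If $\tau>0$ and $v+2\tau\mathbb B\subset\hat N(A,u)$, then $\langle v,h\rangle\le-2\tau\|h\|$ on $T(A,u)$. Consequently

$$\langle v,x-u\rangle\le-\tau\|x-u\|\quad\text{for all }x\in A\text{ near }u.\tag{2.2}$$

A function is *lower-$C^r$* if it is locally a maximum, over a compact index set, of functions that are jointly continuous together with their derivatives up to order $r$ [12, Definition 10.29]. Such functions are locally Lipschitz. Lower-$C^2$ functions are lower-$C^\infty$ [12, Corollary 10.34].

A *Lipschitz arc* is a set that, in some affine coordinates $(t,z_1,\dots,z_{m-1})$, has the form

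$$\{(t,F_1(t),\dots,F_{m-1}(t)):t\in I\},$$

where $I$ is a nonempty open interval and each $F_i$ is locally Lipschitz. The coordinates need not be orthogonal. The set is a *$C^r$ arc*, or a *lower-$C^r$ arc*, if each $F_i$ has the corresponding property.

The next two lemmas record estimates that are essentially in [16].

**Lemma 2.1.** *Let $K\subset X$ be a closed ball.*

(a) *The graph of $D$ over $S\cap K$ is compact.*

(b) *There is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ such that*

$$\langle p,x-u\rangle\le\psi(x)+\omega(\|x-u\|)\|x-u\|\tag{2.3}$$

*for all $x\in K$, $u\in S\cap K$, and $p\in D(u)$. For a $C^2$ problem, $\omega$ can be taken linear.*

(c) *If* (1.1) *holds at $u$, then $0\in D(u)$ and $\hat N(S,u)=\operatorname{cl}(R_+D(u))$. If it holds at $\bar x$, then $\mu(\bar x)>0$.*

*Proof.* By Carathéodory's theorem, the elements of $D(u)$ are the vectors

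$$p=f'(u)+\sum_{i=1}^{m+1}t_i\phi'_x(u,y_i),\qquad t_i\ge0,\quad \sum t_i\le1,\quad t_i\phi(u,y_i)=0 .$$

So the graph in (a) is a continuous image of a compact set.

The function $g=f-f(\bar x)+\sum t_i\phi(\cdot,y_i)$ satisfies $g\le\psi$, $g(u)=0$, and $g'(u)=p$. The gradients of all such functions have a common modulus of continuity on $K$, which is linear in the $C^2$ case. The mean value theorem gives (b).

Taking polars in (1.1) gives the formula in (c). On $T(S,u)$ we have $\psi'(u;h)\ge\langle f'(u),h\rangle=0$, and off $T(S,u)$ we have $\psi'(u;h)>0$. Hence $0\in D(u)$. Finally, the unit vectors of $\hat N(S,\bar x)$ form a compact set disjoint from $T(S,\bar x)$, so $\mu(\bar x)>0$. ∎

**Lemma 2.2.** (a) *$\sigma(\bar x)\le\min\{\mu(\bar x),\beta_E(\bar x)\}$ for every $E$.*

(b) *If $\eta>0$ and $\psi'(u;v)\ge\eta\|v\|$ for all $u\in S$ near $\bar x$ and all $v\in\hat N(S,u)$, then $\sigma(\bar x)\ge\eta$.*

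*In particular,* (1.2) *holds for $E=\emptyset$.*

*Proof.* Let $0<\eta<\sigma(\bar x)$, let $u\in S$ be near $\bar x$, and let $v\in\hat N(S,u)\cap\eta\mathbb B$. Then $v$ is a Fréchet subgradient of $\eta\, d(\cdot,S)$ at $u$ [12, Example 8.53]. Hence $\langle v,\cdot\rangle\le\psi'(u;\cdot)$, that is, $v\in D(u)$. So $\beta(u)\ge\eta$. Since $\psi'(u;v)\ge\beta(u)$ for each unit normal $v$ whenever $\beta(u)>0$, we also get $\mu(\bar x)\ge\eta$. This proves (a).

For (b), let $x$ be near $\bar x$ and let $u$ be a nearest point to $x$ in $S$. Then $x-u\in\hat N(S,u)$, and (2.3) gives

$$\psi(x)\ge\big(\eta-\omega(d(x,S))\big)\,d(x,S).$$

The last assertion follows from (a), (b), and the bound $\psi'(u;v)\ge\beta(u)$ just noted. ∎

## 3. Boundary normals of Clarke regular sets

In this section $A\subset X$ is closed, $O\subset X$ is open, and $A$ is Clarke regular at every point of $A\cap O$. Write $N(u):=N(A,u)$ and

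$$\mathcal N:=\{(u,v):u\in A\cap O,\ v\in N(u)\},\qquad \pi(u,v):=u .$$

The set $\mathcal N$ is closed in $O\times X$, so it is locally compact. The boundary $\operatorname{bd}N(u)$ is always taken in $X$. Thus it equals $N(u)$ when $\dim N(u)<m$.

For $J\subset\{1,\dots,m\}$, let $X_J$ be the corresponding coordinate subspace. Let $Q_J$ and $P_J$ be the orthogonal projections onto $X_J$ and $X_J^\perp$, and put

$$A_J:=\{u\in A\cap O:\ Q_JN(u)\text{ has nonempty interior in }X_J\}.$$

Then $\dim N(u)\ge k$ if and only if $u\in A_J$ for some $J$ with $|J|=k$.

The first lemma adapts the classical rectifiability argument for singular points of convex functions and sets of positive reach; see [1, 8].

**Lemma 3.1.** *The set $A_J$ is a countable union of compact sets $G$, each admitting a constant $L$ such that*

$$\|u-u'\|\le L\|P_J(u-u')\|\quad\text{for all }u,u'\in G.\tag{3.1}$$

*Hence $\{u\in A\cap O:\dim N(u)\ge k\}$ is covered by countably many Lipschitz images of subsets of $R^{m-k}$. For $k=m$ it is countable.*

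*Proof.* The case $J=\emptyset$ is trivial. Otherwise fix an integer $n\ge1$, a closed ball $\Delta\subset X_J$ of radius $\tau>0$, and a closed ball $K\subset O$ of diameter less than $1/n$. Take both balls with rational centers and radii. Let $G$ consist of those $u\in A\cap K$ for which every $w\in\Delta$ equals $Q_Jv$ for some $v\in N(u)\cap n\mathbb B$ satisfying

$$\langle v,x-u\rangle\le\tfrac\tau2\|x-u\|\quad\text{for all }x\in A\text{ with }\|x-u\|<1/n.\tag{3.2}$$

Clearly $G\subset A_J$. Passing to limits of the bounded vectors $v$ shows that $G$ is compact.

If $u\in A_J$, then some polytope in $N(u)$ has a projection containing a rational ball $\Delta$. Its vertices are Fréchet normals, so (3.2) holds on the whole polytope for large $n$. Thus the countably many sets $G$ cover $A_J$.

Let $u,u'\in G$ and $h=u'-u$. Some $w\in\Delta$ satisfies $|\langle w,h\rangle|\ge\tau\|Q_Jh\|$. Interchanging $u$ and $u'$ if necessary, we may drop the absolute value. Then (3.2) gives

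$$\tau\|Q_Jh\|-n\|P_Jh\|\le\tfrac\tau2\|h\| .$$

This yields (3.1) with $L=2(1+n/\tau)$. ∎

**Lemma 3.2.** *Let $U$ be relatively open in $\mathcal N$, and suppose that $U$ contains a pair $(u_0,v_0)$ with $v_0\in\operatorname{bd}N(u_0)$. Then $\pi(U)$ is uncountable.*

*Proof.* Assume $u_0=0$. Choose $\varepsilon>0$ such that $\varepsilon\mathbb B\subset O$ and $U$ contains all $(u,v)\in\mathcal N$ with $\|u\|\le\varepsilon$ and $\|v-v_0\|\le\varepsilon$. We treat here the case $\dim N(0)=m$. When $\dim N(0)<m$, the conclusion follows from Lemma 3.3 below, whose proof does not use the present lemma.

Choose $v\in\operatorname{int}N(0)$ and $e\notin N(0)$, both within $\varepsilon$ of $v_0$. By (2.2) and the closedness of $\mathcal N$, there are $\tau>0$ and $\rho\in(0,\varepsilon)$ such that

$$\langle v,x\rangle\le-\tau\|x\|\quad\text{and}\quad e\notin N(x)\qquad\text{for all }x\in A\cap\rho\mathbb B .$$

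For $0<s<\tau\rho$, let $x_s$ maximize $\langle e,\cdot\rangle$ over $\{x\in A\cap\rho\mathbb B:\langle v,x\rangle\ge-s\}$. Then $\|x_s\|<\rho$. Since $e\notin N(x_s)$, we must have $\langle v,x_s\rangle=-s$. In particular, the points $x_s$ are distinct.

Moreover, $x_s$ is a local minimizer on $A$ of

$$x\mapsto\max\{\langle e,x_s-x\rangle,\ \langle v,x_s-x\rangle\}.$$

By (2.1), $N(x_s)$ meets the segment $[e,v]$. Hence $x_s\in\pi(U)$ for every $s$. ∎

**Lemma 3.3.** *Let $U\ne\emptyset$ be relatively open in $\mathcal N$, and suppose that*

$$k:=\min\{\dim N(u):u\in\pi(U)\}<m .$$

*Then there are $J$ with $|J|=k$, an open ball $V\subset X_J^\perp$, and a Lipschitz map $F:V\to X_J$ such that*

$$\{a+F(a):a\in V\}\subset\pi(U)\cap A_J .\tag{3.3}$$

*Proof.* Let $U_0:=\{(u,v)\in U:\dim N(u)=k\}$, and let $\mathcal F$ be its closure in $U$. The space $\mathcal F$ is locally compact. It is covered by the closed sets $\pi^{-1}(G)$, where $G$ runs through the sets of Lemma 3.1 with $|J|=k$. By Baire's theorem there are $J$, $G\subset A_J$, and a nonempty relatively open set $\mathcal F'\subset\mathcal F$ with $\pi(\mathcal F')\subset G$. Write $P:=P_J$.

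Take $(u_0,v_0)\in\mathcal F'\cap U_0$. Moving $v_0$ slightly, we may assume that it lies in the relative interior of $N(u_0)$. Translate so that $u_0=0$. Choose $\varepsilon>0$ with $\varepsilon\mathbb B\subset O$ such that

$$\begin{gathered}(u,v)\in\mathcal N,\quad \|u\|\le\varepsilon,\quad \|v-v_0\|\le\varepsilon\\ \Longrightarrow\quad (u,v)\in U,\ \text{ and }u\in G\text{ if }\dim N(u)=k.\end{gathered}\tag{3.4}$$

Let $H:=\operatorname{span}N(0)$. Since $0\in A_J$ and $\dim H=k$, the map $Q_J:H\to X_J$ is bijective. Therefore

$$H\cap X_J^\perp=\{0\},\qquad H^\perp\cap X_J=\{0\}.\tag{3.5}$$

Let $0\ne h\in T(A,0)$. Then $\langle v_0,h\rangle\le0$. If equality holds, then $h\in H^\perp$ by the choice of $v_0$, and so $Ph\neq0$. In either case

$$\langle v_0,h\rangle-\varepsilon\|Ph\|<0 .$$

It follows that, for some $\rho\in(0,\varepsilon)$, the origin is the only maximizer of $\langle v_0,x\rangle-\varepsilon\|Px\|$ on $A\cap\rho\mathbb B$.

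For $a\in X_J^\perp$, let $u_a$ maximize $\langle v_0,x\rangle-\varepsilon\|Px-a\|$ on $A\cap\rho\mathbb B$. Then $u_a\to0$ as $a\to0$. For small $a$, (2.1) gives $b_a\in X_J^\perp\cap\mathbb B$ with

$$v_0-\varepsilon b_a\in N(u_a),\qquad \|b_a\|=1\ \text{ unless }Pu_a=a .$$

If $Pu_a\ne a$ along a sequence $a\to0$, we obtain a unit vector $b\in X_J^\perp$ with $v_0-\varepsilon b\in N(0)$. Then $b\in H$, contrary to (3.5). So $Pu_a=a$ for all $a$ in some open ball $V$ about $0$ in $X_J^\perp$.

By (3.4), $u_a\in\pi(U)$, and hence $\dim N(u_a)\ge k$. By Lemma 3.1, the image under $P$ of $\{u:\dim N(u)\ge k+1\}$ is Lebesgue null in the $(m-k)$-dimensional space $X_J^\perp$. Thus, for almost every $a\in V$, the point $u_a$ belongs to

$$C:=\{u\in G\cap\varepsilon\mathbb B:\ N(u)\cap(v_0+\varepsilon\mathbb B)\ne\emptyset\}.$$

This set is compact, so $V\subset P(C)$. Also $C\subset\pi(U)\cap A_J$. By (3.1), the restriction of $P$ to $C$ has a Lipschitz inverse, which gives (3.3). ∎

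**Theorem 3.1.** *Let $U$ be relatively open in $\mathcal N$ and contain a pair $(u,v)$ with $v\in\operatorname{bd}N(u)$. Then* (3.3) *holds for some $J$ with $|J|<m$, some open ball $V\subset X_J^\perp$, and some Lipschitz map $F:V\to X_J$. In particular, $\pi(U)$ contains a Lipschitz arc.*

*Proof.* By Lemma 3.2, $\pi(U)$ is uncountable. By Lemma 3.1, it therefore contains a point whose normal cone has dimension less than $m$. Apply Lemma 3.3, and restrict $F$ to a segment to obtain the arc. ∎

**Corollary 3.1.** *Suppose that $E$ contains no Lipschitz arc. For every $u\in A\cap O$ and $v\in\operatorname{bd}N(u)$, there are $(u_j,v_j)\in\mathcal N$ converging to $(u,v)$ with $u_j\notin E\cup\{u\}$.*

*Proof.* Otherwise $\pi(U)\subset E\cup\{u\}$ for some neighborhood $U$ of $(u,v)$ in $\mathcal N$. The arc given by Theorem 3.1 then has a subarc in $E$. ∎

*Remark.* For finite convex functions, the boundary of the subdifferential is known to be the outer limit of the subdifferentials at other points [5]. Corollary 3.1 is an analogue of one inclusion in that formula, for Clarke regular sets and with an exceptional set. The graph in (3.3) plays a role similar to that of an identifiable manifold [7]. The generic existence of such manifolds was proved for semialgebraic convex sets in [2].

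## 4. Removable sets for smooth semi-infinite optimization problems

From now on $N(u):=N(S,u)$. Theorem 3.1 gives no information about interior points of normal cones. The next lemma shows that these matter only at $\bar x$.

**Lemma 4.1.** *Let the problem be regular, let $\eta>0$, and suppose that*

$$\operatorname{bd}N(u)\cap\eta\mathbb B\subset D(u)\quad\text{for all }u\in S\setminus\{\bar x\}\text{ near }\bar x.\tag{4.1}$$

*Then $\sigma(\bar x)\ge\min\{\eta,\mu(\bar x)\}$.*

*Proof.* Assume $\bar x=0$. Let $\theta(u)$ be the supremum of the radii of balls that are contained in $N(u)$ and centered at unit vectors, with $\theta(u)=0$ if there are none. We claim that

$$\theta(u)\to0\quad\text{as }u\to0\text{ in }S\setminus\{0\}.\tag{4.2}$$

If not, there are $u_j\to0$ in $S\setminus\{0\}$, a unit vector $v$, and $\tau>0$ with $v+2\tau\mathbb B\subset N(u_j)$ for all $j$. The same ball lies in $N(0)$. As $0$ is not isolated in $S$, we have $N(0)\ne X$, and so $-v\notin N(0)$. Hence there is $\rho>0$ such that

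$$\langle v,x\rangle\le-\tau\|x\|\quad\text{and}\quad -v\notin N(x)\qquad\text{for all }x\in S\cap\rho\mathbb B.\tag{4.3}$$

For large $j$, consider

$$K_j:=\{x\in S\cap\rho\mathbb B:\ x\ne u_j,\ \langle v,x\rangle\ge\langle v,u_j\rangle\}.$$

By (2.2), $u_j$ is a strict local maximizer of $\langle v,\cdot\rangle$ on $S$, so $K_j$ is compact. By (4.3), $0\in K_j\subset(\|u_j\|/\tau)\mathbb B$.

Let $x_j$ minimize $\langle v,\cdot\rangle$ on $K_j$. Then $x_j\to0$. If $\langle v,x_j\rangle>\langle v,u_j\rangle$ for a large $j$, then $x_j$ would be a local minimizer on $S$, giving $-v\in N(x_j)$. This is excluded by (4.3). Thus

$$w_j:=\frac{x_j-u_j}{\|x_j-u_j\|}$$

is orthogonal to $v$.

We have $v+\tau w_j\in N(u_j)$. On the other hand, $-v+\tau w_j\notin N(u_j)$, because its negative is an interior point of the convex cone $N(u_j)\neq X$. So there is $s_j\in[-1,1]$ with

$$p_j:=s_jv+\tau w_j\in\operatorname{bd}N(u_j).$$

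By (4.1), $\eta p_j/(1+\tau)\in D(u_j)$. Since $\psi(x_j)=0$, inequality (2.3) gives

$$\frac{\eta\tau}{1+\tau}\le\omega(\|x_j-u_j\|)\to0 .$$

This contradiction proves (4.2).

Now let $u\in S\setminus\{0\}$ be near $0$, and let $v\in N(u)$ be a unit vector. There is $p\in\operatorname{bd}N(u)$ with $\|p-v\|\le\theta(u)$. By (4.1), $\eta p/(1+\theta(u))\in D(u)$, and therefore

$$\psi'(u;v)\ge\eta\,\frac{1-\theta(u)}{1+\theta(u)} .$$

Combine this with (4.2), the definition of $\mu(0)$, and Lemma 2.2(b). ∎

**Theorem 4.1.** *Suppose that* (1.2) *fails for a regular problem. Then $E$ contains a Lipschitz arc. If the problem is qualified and of class $C^r$, then $E$ contains*

(a) *a lower-$C^1$ arc;*

(b) *a lower-$C^2$ arc, if $r\ge2$;*

(c) *a $C^r$ arc, if $Y$ is finite.*

*Proof.* By Lemma 2.2(a), we can choose

$$\sigma(\bar x)<\eta<\eta'<\min\{\mu(\bar x),\beta_E(\bar x)\}.$$

Let $O$ be a small open ball about $\bar x$ with its center deleted. Take it so small that the regularity or qualification hypothesis holds on $S\cap O$ and that $\beta>\eta'$ on $(S\cap O)\setminus E$. Use the notation of section 3 with $A=S$, and set

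$$U:=\{(u,v)\in\mathcal N:\ \|v\|<\eta',\ v\notin D(u)\}.$$

By Lemma 2.1(a), $U$ is relatively open, and clearly $\pi(U)\subset E$. Since $\sigma(\bar x)<\eta<\mu(\bar x)$, Lemma 4.1 shows that $U$ contains a pair with $v\in\operatorname{bd}N(u)$. Theorem 3.1 now provides a Lipschitz graph

$$\Sigma=\{a+F(a):a\in V\}\subset E\cap A_J,\qquad k:=|J|<m .$$

This proves the first assertion. If $k=0$, then $\Sigma$ is a ball and (a)–(c) are obvious. So let $k\ge1$, and let the problem be qualified.

For $u\in\Sigma$, Lemma 2.1(c) shows that the convex set $Q_JD(u)$ contains $0$ and spans $X_J$. It thus contains a rational ball $\Delta$ of $X_J$. For each such $\Delta$, the set

$$\{a\in V:\Delta\subset Q_JD(a+F(a))\}$$

is closed in $V$ by Lemma 2.1(a). By Baire's theorem, after replacing $V$ with a smaller ball, a single $\Delta$ serves all points of $\Sigma$.

Choose a basis $w_1,\dots,w_k$ of $X_J$ inside $\Delta$, a point $a_0\in V$, and a unit vector $e\in X_J^\perp$. On a small compact interval $I$ about $0$, put

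$$\gamma(t):=a_0+te+F(a_0+te),\qquad F_i(t):=-\langle w_i,\gamma(t)\rangle .$$

Let $L$ be a Lipschitz constant of $\gamma$, and let

$$\Omega(s):=\int_0^{2L|s|}\omega(\tau)\,d\tau\ \ge\ L|s|\,\omega(L|s|).$$

This function is $C^1$, and it is quadratic when $\omega$ is linear.

Fix $i$. Given $t\in I$, take $p\in D(\gamma(t))$ with $Q_Jp=w_i$ and put $\xi:=\langle p,e\rangle$. These numbers $\xi$ are bounded by a constant $c$. Applying (2.3) with $u=\gamma(t)$ and $x=\gamma(s)$ gives

$$F_i(s)\ge F_i(t)+\xi(s-t)-\Omega(s-t)\quad\text{for all }s\in I.\tag{4.4}$$

The pairs $(t,\xi)\in I\times[-c,c]$ satisfying (4.4) form a compact set, and $F_i$ is the maximum of the corresponding right-hand sides. So $F_i$ is lower-$C^1$ on the interior of $I$, and lower-$C^2$ there if $r\ge2$.

Use as coordinates $\langle e,x-a_0\rangle$, the $k$ functions $-\langle w_i,x\rangle$, and coordinates along the orthogonal complement of $e$ in $X_J^\perp$. The last ones are constant on $\gamma$. This proves (a) and (b).

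Finally, let $Y$ be finite. Choose $u_1\in\Sigma$ with the fewest active indices. Then $I_0(u)=I_0(u_1)$ for all $u\in\Sigma$ near $u_1$. Hence $f-f(\bar x)$ and the functions $\phi(\cdot,y)$, $y\in I_0(u_1)$, vanish on $\Sigma$ near $u_1$. Their gradients at $u_1$ span $\operatorname{span}D(u_1)$, which $Q_J$ maps onto $X_J$. Select $k$ of these functions whose projected gradients form a basis. By the implicit function theorem, $F$ is $C^r$ near $P_Ju_1$. This proves (c). ∎

We next show that every arc of these types is an obstruction. All the examples have $f=0$.

Let $\Gamma$ be a lower-$C^r$ arc. Choose a point of $\Gamma$ at which all the $F_i$ are differentiable, and take it as $\bar x=0$. Multiplying the local representations by a cutoff function, we may assume that

$$F_i(t)=\max_{y\in Y_i}F_i(t,y)\quad\text{for all }t\in R,$$

with $C^r$ data and compact $Y_i$. This does not change $\Gamma$ near $0$. If $F_i$ is $C^r$, take $Y_i$ to be a singleton. Put

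$$g_i(x):=F_i(t)-z_i .$$

For smooth functions $a\ge0$ and $b$, the inequality $ag_i+b\le0$ will stand for the corresponding family of inequalities indexed by $Y_i$.

**Proposition 4.1.** *Let $\Gamma$ be a lower-$C^r$ arc for which $F_2,\dots,F_{m-1}$ are $C^r$. There is a qualified $C^r$ problem with $\beta_\Gamma(0)>0$ and $\sigma(0)=0$. If $F_1$ is also $C^r$, its index set is finite.*

*Proof.* Consider the system

$$t^2g_1\le0,\qquad g_1-t^2\le0,\qquad \pm g_i\le0\quad(2\le i\le m-1).\tag{4.5}$$

Its solution set $S$ is also the solution set of

$$g_1\le0,\qquad \pm g_i\le0\quad(2\le i\le m-1).\tag{4.6}$$

System (4.6) has an error bound, as one sees by adjusting the coordinates $z_i$. It is therefore qualified, by (1.3). At every point of $S$, the two systems have the same nonzero active gradients up to positive factors. For $t\ne0$ those of $g_1$ come from the first group in (4.5), and for $t=0$ they come from the second. So (4.5) is qualified as well.

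If $u\in S\setminus\Gamma$ is near $0$, then $g_1(u)<0$. Thus $N(u)$ is spanned by the vectors $g_i'(u)$, $i\ge2$, while $D(u)$ contains $0$ and all $\pm g_i'(u)$. These gradients are continuous and linearly independent, so $\beta_\Gamma(0)>0$.

At $x_t:=(t,F_1(t)-t^2,F_2(t),\dots,F_{m-1}(t))$ we have $\psi(x_t)=t^4$. Also $d(x_t,S)\ge t^2/L$, where $L$ is a local Lipschitz constant of $g_1$. Hence $\sigma(0)=0$. ∎

**Proposition 4.2.** *For every lower-$C^r$ arc $\Gamma$, there is a qualified $C^r$ problem with $\sigma(0)<\min\{\mu(0),\beta_\Gamma(0)\}$.*

*Proof.* The Euclidean gradients $a_i:=g_i'(0)$, $1\le i\le m-1$, are linearly independent. Maximize $\prod\lambda_i$ subject to $\lambda_i\ge0$ and $\|\sum\lambda_ia_i\|=1$, and put $p:=\sum\lambda_ia_i$. The Lagrange rule gives $(m-1)\lambda_i\langle p,a_i\rangle=1$. After replacing $g_i$ with $(m-1)\lambda_ig_i$, we therefore have

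$$p=\frac1{m-1}\sum a_i,\qquad \|p\|=1,\qquad \langle p,a_i\rangle=1\quad\text{for all }i .$$

Thus the barycenter $p$ is the unique point of least norm in the simplex $\operatorname{co}\{a_i\}$. Choose $\kappa>1$ such that every point of every proper face has norm greater than $\kappa$.

Consider the system

$$g_i\le0,\qquad 2g_i-\|x\|^2\le0\qquad(1\le i\le m-1).$$

Its solution set is $S=\{x:g_i(x)\le0\text{ for all }i\}$. The first group alone gives an error bound, so the problem is qualified. Within $S$, the second group is active only at $0$.

Let $C(u)$ be the convex hull of the active gradients of the first group at $u$. Every active gradient of $g_i$ at $0$ equals $a_i$. By compactness of $Y_i$, the active gradients of $g_i$ at $u$ tend uniformly to $a_i$ as $u\to0$. At boundary points $u$ of $S$ near $0$, Lemma 2.1(c) then gives $N(u)=R_+C(u)$. Moreover,

$$D(u)=[0,1]\,C(u)\quad(u\ne0),\qquad D(0)=[0,2]\operatorname{co}\{a_i\}.$$

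It follows that $\mu(0)\ge\beta(0)\ge2$.

At a boundary point $u\notin\Gamma$ near $0$, some $g_i$ is inactive, so $\beta(u)\ge d(0,C(u))\ge\kappa$. At interior points $\beta=+\infty$. Hence $\beta_\Gamma(0)\ge\kappa$.

Now let $u\to0$ in $\Gamma\setminus\{0\}$. All the $g_i$ are active, so there are unit vectors $p_u\in N(u)$ tending to $p$. Also $\max_{q\in D(u)}\langle q,p\rangle\to1$. Pairing an inclusion $\eta p_u\in D(u)$ with $p$ shows that $\limsup\beta(u)\le1$. By Lemma 2.2(a),

$$\sigma(0)\le1<\min\{2,\kappa\}. \qquad ∎$$

**Theorem 4.2.** *Let $E\subset X$ and $1\le r\le\infty$. For the class of qualified $C^r$ problems with finite index sets, the following are equivalent:*

(i) *$E$ is exactly removable.*

(ii) *$E$ is removable.*

(iii) *$E$ contains no $C^r$ arc.*

*Proof.* The implication (i)⇒(ii) is trivial, and (iii)⇒(i) is Theorem 4.1(c). If $E$ contains a $C^r$ arc $\Gamma$, then the problem in Proposition 4.1 has $\beta_E(0)\ge\beta_\Gamma(0)>0$ and $\sigma(0)=0$. It has $\mu(0)>0$ by Lemma 2.1(c). This proves (ii)⇒(iii). ∎

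**Theorem 4.3.** *Let $E\subset X$, $1\le r\le\infty$, and $s:=\min\{r,2\}$. For the class of qualified $C^r$ problems with compact index sets, the following are equivalent:*

(i) *$E$ is exactly removable.*

(ii) *$E$ contains no lower-$C^s$ arc.*

*If $m=2$, they are also equivalent to the removability of $E$.*

*Proof.* Theorem 4.1(a), (b) gives (ii)⇒(i). A lower-$C^s$ arc is a lower-$C^r$ arc, so Proposition 4.2 gives the converse. When $m=2$, Proposition 4.1 applies to every such arc. ∎

The next example separates the two theorems using only linear constraints.

**Example 4.1.** Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$, and put

$$F(t):=t^2+\sum_j2^{-j}\big[\,|t|-q_j\big]_+ .$$

This function is strictly convex, $F(0)=F'(0)=0$, and its corners are dense in $(-1,1)$. Its graph $E\subset R^2$ over $(-1,1)$ therefore contains no $C^1$ arc. By Theorem 4.2, $E$ is exactly removable for qualified finite $C^1$ problems.

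Now consider the linear system in $(t,z)$

$$-z\le0,\qquad s^2\big(F(s)+\xi(t-s)-z\big)\le0\quad(|s|\le1,\ \xi\in\partial F(s)).$$

Its index set is compact, and its solution set agrees with $\operatorname{epi}F$ in the strip $|t|<1$. At $u=(t,F(t))$ with $0<|t|<1$,

$$D(u)=[0,t^2]\big(\partial F(t)\times\{-1\}\big).$$

So (1.1) holds there, and the first inequality ensures (1.1) at $0$. The problem is thus qualified at $\bar x=0$. Nearby points of $S\setminus E$ are interior points, so $\beta_E(0)=+\infty$. But $\beta(t,F(t))\to0$ as $t\to0$, and hence $\sigma(0)=0$.

Finally, suppose that only the Abadie condition is imposed at the exceptional points, as in [16, Proposition 3.1]. Then that proposition cannot be improved even to a convergent sequence of exceptional points.

**Theorem 4.4.** *For the class of $C^1$ problems satisfying* (1.1) *at all points of $S$ near $\bar x$, the following are equivalent:*

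(i) *$E$ is exactly removable.*

(ii) *$E$ is removable.*

(iii) *$E$ has no accumulation point in $X$.*

*The same holds if only finite index sets are allowed.*

*Proof.* Under (iii) we have $\beta_E=\beta_\emptyset$, so (i) follows from Lemma 2.2. Clearly (i)⇒(ii).

Suppose that $E$ accumulates at a point, which we take as $\bar x=0$. In suitable orthonormal coordinates $(t,z)$, there are $u_j=(t_j,\zeta_j)\in E$ with $0<t_{j+1}<t_j/4$ and $\zeta_j/t_j\to0$. Let $\chi$ be a smooth function supported in $(1/2,2)$ with $\chi(1)=1$, and put

$$F(t):=\sum_j\chi(t/t_j)\,\zeta_j,\qquad b(t):=\sum_jt_j(t-t_j)\chi(t/t_j).$$

The summands have disjoint supports, and their derivatives tend uniformly to zero as $j\to\infty$. So $F$ and $b$ are $C^1$, with zero derivative at $0$. Let $c\ge0$ be a smooth function whose zero set is $\{0,t_1,t_2,\dots\}$.

The finite system

$$\pm(z-F(t))\le0,\qquad -t\le0,\qquad \pm b(t)\le0,\qquad c(t)\le0,$$

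with the first group read componentwise, has solution set $S=\{0,u_1,u_2,\dots\}$. Since $b'(t_j)=t_j\ne0$, both sides of (1.1) equal $\{0\}$ at $u_j$. At the origin both equal $R_+\times\{0\}$. Hence $\mu(0)>0$, and $\beta_E(0)=+\infty$.

However, $N(S,u_j)=X$ for all $j$, so $S$ is not Clarke regular at $0$. By (1.3), $\sigma(0)=0$. Thus (ii) fails. ∎

## 5. Calmness of smooth inequality systems

As in [9, 16], define $M:C(Y)\rightrightarrows X$ by

$$M(g):=\{x:\phi(x,y)\le-g(y)\text{ for all }y\in Y\}.$$

For $\bar x\in Z=M(0)$, let $\operatorname{clm}M(0,\bar x)$ be the infimum of all $L>0$ such that $d(x,Z)\le L\|g\|$ whenever $g$ is near $0$ and $x\in M(g)$ is near $\bar x$. The mapping is *calm* at $(0,\bar x)$ if this number is finite.

Take $f=0$, so that $S=Z$. Since $\min\{\|g\|:x\in M(g)\}=\psi(x)$, we have $\operatorname{clm}M(0,\bar x)=1/\sigma(\bar x)$. All the counterexamples in section 4 have $f=0$, so Theorems 4.2–4.4 hold for calmness as well. Theorem 4.1 takes the following form.

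**Theorem 5.1.** *Suppose that $Z$ is Clarke regular at its points near $\bar x$, as it is when every $\phi(\cdot,y)$ is convex. If $E$ contains no Lipschitz arc, then*

$$\operatorname{clm}M(0,\bar x)=\max\Big\{\frac1{\mu(\bar x)},\ \frac1{\beta_E(\bar x)}\Big\}.$$

The hypotheses of [9, Theorem 4] and [16, Corollary 4.1] imply a uniform Mangasarian–Fromovitz condition at every boundary point near $\bar x$ other than $\bar x$. For regular feasible sets, that condition is needed only off $E$.

**Corollary 5.1.** *Under the assumptions of Theorem* 5.1, *suppose that* (1.1) *holds at $\bar x$. Suppose also that, for some $\rho>0$,*

$$d\big(0,\operatorname{co}\{\phi'_x(u,y):y\in I_0(u)\}\big)\ge\rho$$

*for all $u\in\operatorname{bd}Z\setminus(E\cup\{\bar x\})$ near $\bar x$. Then $M$ is calm at $(0,\bar x)$.*

*Proof.* At each such $u$, the cone $N(Z,u)$ is generated by the displayed convex hull [12, Proposition 10.3 and Theorem 10.31]. Hence $\beta(u)\ge\rho$. At interior points $\beta=+\infty$, and $\mu(\bar x)>0$ by Lemma 2.1(c). Apply Theorem 5.1. ∎

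The last result measures how small a set $\Theta$ of test points can be if it is fixed independently of the system. Let $\mathcal H^{m-1}$ denote $(m-1)$-dimensional Hausdorff outer measure.

**Corollary 5.2.** (a) *If $X\setminus\Theta$ is removable for qualified finite systems of polynomial inequalities, then $\mathcal H^{m-1}(\Theta\cap O)=+\infty$ for every nonempty open set $O$.*

(b) *The set $\Theta$ of points with at least one rational coordinate has $\sigma$-finite $\mathcal H^{m-1}$ measure, and $X\setminus\Theta$ is exactly removable for all regular problems.*

*Proof.* When $\Gamma$ is a segment, we can take $F_i\equiv0$, and system (4.5) is polynomial. So the set $\Theta$ in (a) meets every segment. Take a cube in $O$ and $n$ disjoint closed slabs of it parallel to one face. The part of $\Theta$ in each slab projects onto that face. Hence $\mathcal H^{m-1}(\Theta\cap O)$ is at least $n$ times the area of the face, for every $n$.

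In (b), $\Theta$ is a countable union of hyperplanes. Its complement is totally disconnected and so contains no arc. Apply Theorem 4.1. ∎
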